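# STALE MOMENTUM: THE MINIMAX RATE OF EVERY AMORTIZATION PLAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized Nesterov's momentum uses each gradient at once in a plain gradient step, but lets it enter the momentum only later. We ask what this lateness costs. Suppose that gradient descent runs with steps at most $1/L$, and that the momentum added at iteration $k$ may depend only on information at least $\tau_k$ iterations old. For every pattern of in-order delays, we prove that the minimax error on $L$-smooth convex functions, from initial distance $R$, is $\Theta\big(LR^2/(\sum_k\tau_k^{-1/2})^2\big)$. One method attains this rate without knowing the delays in advance. We also identify the sharp leading constant through a small convex program. For constant staleness $m$ and $K\gg m$ iterations, the minimax error is $(1+o(1))\,mLR^2/K^2$.

## 1 INTRODUCTION

On smooth convex problems, momentum improves the error of Gradient Descent (GD) from $O(1/K)$ to $O(1/K^2)$ (Nesterov, 1983). The best possible constant is attained by the Optimized Gradient Method, OGM (Drori & Teboulle, 2014; Kim & Fessler, 2016; Drori, 2017). These methods feed every gradient into the momentum immediately.

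Zhou et al. (2020) showed that this can wait. Their methods AM1-SGD and AM2-SGD hold an iterate for about $m$ iterations before it provides momentum, and have error $O(mLR^2/K^2)$ without noise. They establish optimality for $m=O(1)$. Postponed momentum also appears in distributed training (Wang et al., 2020; Liu et al., 2024; Khaled et al., 2025). The known lower bound for delay concerns a different situation, in which the whole update is $m$ iterations stale and the error is $\Omega(m^2LR^2/K^2)$ (Arjevani et al., 2020; see also Gürbüzbalaban et al., 2026).

In this work, we turn the informal "amortization plan" of Zhou et al. into a definition and ask: *if the gradient step is fresh and only the momentum is late, what is the best rate that a given plan allows?* To our knowledge, this question is new. Our results are as follows:

- Every plan has a *capacity* $B$, and its minimax error is $\Theta(LR^2/B^2)$. The error is $(1+o(1))LR^2/B^2$ whenever the longest delay is $o(B^2)$.
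- Up to absolute constants, an iteration whose momentum has staleness $\tau$ is worth $1/\sqrt\tau$ iterations of Nesterov's method. These values add over arbitrarily irregular plans.
- The optimal order is attainable without knowing the plan or the horizon.
- The factor $m$ in the rate of AM1-SGD is necessary. Making the momentum $m$ iterations stale at *every* iteration costs nothing more, even in the leading constant.

The results have limits. The lower bound is for deterministic methods in high dimension. It needs the restriction to steps at most $1/L$, since long steps accelerate GD on their own (Altschuler & Parrilo, 2025). Our algorithms store tables of vectors, and we report no experiments.

The main idea is to treat the distance term in the usual acceleration proof as a divisible resource. Making the progress of $b$ accelerated iterations ties up a fraction $b^2$ of it until the gradient reaches the momentum. The capacity is the best allocation of this resource, and the dual of the allocation problem describes the hard function.

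## 2 PRELIMINARIES: AMORTIZATION PLANS

**Notations** The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. It has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$, and $f^\star=f(x^\star)$. The $k$-th *answer* is $(f(x_k),g_k)$, where $g_k=\nabla f(x_k)$.

**Plans** An *amortization plan* is a nondecreasing integer sequence $\pi(1),\dots,\pi(K)$ with $0\le\pi(k)<k$. At iteration $k$, the momentum has access to the first $\pi(k)$ answers. We define the *staleness* $\tau_k$, the *window* $W_k$, and two summary quantities:
$$\tau_k=k-\pi(k),\qquad W_k=\{\pi(k)+1,\dots,k\},\qquad \bar\tau=\max_k\tau_k,\qquad H_k=\sum_{j\le k}\tau_j^{-1/2}.$$

**Methods** A deterministic method *follows* $\pi$ if $y_0=x_0$ and
$$x_k=\rho_k\,y_{k-1}+u_k,\qquad y_k=x_k-\eta_k\,g_k,\qquad k=1,\dots,K,\tag{1}$$
where the momentum $u_k$ is an arbitrary function of the first $\pi(k)$ answers. The learning rate $\eta_k\in[0,1/L]$ and the weight decay factor $\rho_k\in[0,1]$ may depend on everything observed so far. The output $\hat x$ is an arbitrary function of all $K$ answers. The minimax error $\mathcal E(\pi)$ is the infimum, over these methods, of the supremum of $f(\hat x)-f^\star$ over $d$ and $f$.

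**AM1-SGD and AM2-SGD** With exact gradients, AM1-SGD follows $\pi(k)=m\lfloor(k-1)/m\rfloor$. AM2-SGD visits its table at random. If the table is visited cyclically instead, its update is
$$x_k=y_{k-1}+\beta\,(y_{k-m}-y_{k-m-1}),\qquad y_j=x_0\text{ for }j\le0,$$
which follows $\pi(k)=\max\{k-m,0\}$. With the increasing parameters $\beta_k$ used in its analysis, $y_{k-1}$ acquires the factor $(1-\beta_k)/(1-\beta_{k-1})$. This is why (1) allows weight decay.

**Capacity** We call $b\in\mathbb R^K$ *feasible* if $\sum_{j\in W_k}b_j^2\le1$ for all $k$. The capacity of $\pi$ is
$$B=\max\Big\{\sum_{k=1}^K b_k:\ b\text{ is feasible}\Big\}.\tag{2}$$
Lemma 1 in the appendix shows that a positive vector attains the maximum.

## 3 RING MOMENTUM

Algorithm 1 replaces the auxiliary vector of OGM by a piecewise constant function $z:\mathbb R/\mathbb Z\to\mathbb R^d$ on a circle of length one.

---
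**Algorithm 1** Ring momentum

**Input:** Initial guess $x_0$ and a positive feasible vector $b$.
**Initialize:** $y_0=x_0$, $z_0\equiv x_0$, $A_0=0$. Lay consecutive half-open arcs $J_1,J_2,\dots$ of lengths $b_1^2,b_2^2,\dots$ around the circle.

**for** $k=1,\dots,K$ **do**

1. Let $a_k>0$ solve $a_k^2=b_k^2A_k$, where $A_k=A_{k-1}+a_k$.
2. Let $\bar z_k$ be the mean of $z_{k-1}$ over $J_k$.
3. $x_k=(A_{k-1}y_{k-1}+a_k\bar z_k)/A_k$.
4. $y_k=x_k-g_k/L$.
5. $z_k=z_{k-1}-\frac{2a_k}{Lb_k^2}\,g_k$ on $J_k$, and $z_k=z_{k-1}$ elsewhere.

**Output:** $y_K$.

---

**Following the plan** The arcs indexed by $W_k$ are consecutive and have total length at most one, so they are disjoint. Hence $z_{k-1}=z_{\pi(k)}$ on $J_k$. Step 3 therefore has the form (1), with $\rho_k=A_{k-1}/A_k$ and $u_k=a_k\bar z_k/A_k$.

**Bounded staleness** If $\bar\tau\le m$, we may take $b_k=m^{-1/2}$. The circle then becomes a cyclic table of $m$ vectors, and each iteration takes $O(1)$ vector operations. AM2-SGD keeps one auxiliary vector and $m$ iterates, whereas Algorithm 1 keeps one iterate and $m$ auxiliary vectors.

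### 3.1 ROLLBACK MOMENTUM: A VARIANT FOR UNKNOWN PLANS

To choose $b_k$, Algorithm 1 needs to know how long $g_k$ will wait. Algorithm 2 learns $\pi(k)$ only at iteration $k$. Its state is a vector $z_k$ and nonnegative weights $\omega^k_j$ on the iterates $y_j$, with $\omega_j^k=0$ for $j>k$.

---
**Algorithm 2** Rollback momentum

**Input:** Initial guess $x_0$ and learning rate $\eta\in(0,1/L]$.
**Initialize:** $z_0=x_0$, $\omega^0=0$.

**for** $k=1,2,\dots$ **do**

1. $c_k=\max\{1,\,H_k/(8\sqrt{\tau_k})\}$ and $r_k=\sqrt{1-1/\tau_k}$.
2. $(\hat z,\hat\omega)=r_k\,(z_{k-1},\omega^{k-1})+(1-r_k)\,(z_{\pi(k)},\omega^{\pi(k)})$.
3. If $c_k=1$, set $\phi_k=x_0$. Otherwise let $\phi_k$ be the $\hat\omega$-weighted mean of $y_1,\dots,y_{\pi(k)}$, and withdraw total weight $c_k^2-c_k$ proportionally from these entries of $\hat\omega$.
4. $x_k=c_k^{-1}\hat z+(1-c_k^{-1})\phi_k$.
5. $y_k=x_k-\eta g_k$ and $z_k=\hat z-\eta c_kg_k$.
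6. Let $\omega^k$ be the remaining weights, together with $\omega^k_k=c_k^2$.

**Output at time $k$:** the $\omega^k$-weighted mean $\bar y_k$ of $y_1,\dots,y_k$.

---

**Rolling back** As the staleness grows, the method needs a larger coefficient $c_k^{-1}$ in Step 4. By itself this would amplify the recent gradients, which (1) forbids. Step 2 compensates by moving partway back to the last state known to the momentum. We show that this loses at most half of each iteration's progress.

## 4 CONVERGENCE RESULTS

We first determine the minimax error of an arbitrary plan. Proofs are in Appendix A.

**Theorem 1.** *Let $\pi$ be any plan, and put $\delta=\big(\sqrt{\bar\tau}/(B+1)\big)^{1/2}<1$.*

(a) *Algorithm 1 satisfies $f(y_K)-f^\star\le LR^2/(\sum_kb_k)^2$. In particular, $\mathcal E(\pi)\le LR^2/B^2$.*

(b) *For every method that follows $\pi$ and every $d\ge2K+2$, some admissible $f$ gives*
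$$f(\hat x)-f^\star\ge\frac{LR^2}{(1+\delta)^3(B+1)^2}.$$

*Consequently, $\mathcal E(\pi)=(1+o(1))\,LR^2/B^2$ along any sequence of plans with $\bar\tau/B^2\to0$.*

*Remarks:* (a) The asymptotic statement needs a condition such as $\bar\tau/B^2\to0$. For $\pi\equiv0$ we have $B^2=K$, while GD has error at most $LR^2/(4K+2)$ (Drori & Teboulle, 2014). (b) Quadratic functions cannot prove this lower bound. On a quadratic, the gradients of plain GD span the Krylov space, so the output alone can reproduce Nesterov's method under any plan.

*Understandings:* The hard function is a smoothed maximum of affine pieces in orthogonal directions. Once the momentum knows a piece, it can remove that piece at once. Until then, only gradient steps can lower it, and all such pieces share one gradient step per iteration.

The next result gives a closed form for the rate and covers noisy gradients.

**Theorem 2.** *For every plan, Algorithm 2 is well defined and follows the plan. Suppose that the plan is fixed and that each $g_k$ is a conditionally unbiased estimate of $\nabla f(x_k)$ with conditional variance at most $\sigma^2$. Then for every $k$,*
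$$\mathbb E f(\bar y_k)-f^\star\le\frac{16R^2}{\eta H_k^2}+2\eta\sigma^2\max_{j\le k}c_j.$$
*Moreover, with exact gradients, every plan satisfies*
$$\frac{LR^2}{72\,\big(\sum_k\tau_k^{-1/2}\big)^2}\ \le\ \mathcal E(\pi)\ \le\ \frac{16\,LR^2}{\big(\sum_k\tau_k^{-1/2}\big)^2}.$$

*Remark:* For $\pi(k)=\max\{k-m,0\}$ with $m\le K$, we have $H_K\ge K/\sqrt m$ and $c_j\le K/m$. Tuning $\eta$ gives $O(mLR^2/K^2+\sigma R/\sqrt K)$, the rate of Zhou et al. (2020).

*Understanding:* Long outages do little harm. If a fraction $\theta$ of the iterations have staleness at most $m$, the noiseless error with $\eta=1/L$ is at most $16mLR^2/(\theta K)^2$, however stale the other iterations are.

Weight decay acts on the current iterate, so one may suspect that it gives the momentum a useful source of fresh information. For regular plans it does not.

**Proposition 1.** *Let $b$ be positive and feasible, let $n$ be an integer with $2\bar\tau<n<K$, and put $\varepsilon=\sqrt{2\bar\tau/n}$. There is a method that follows $\pi$ with $\rho_k\equiv1$ and $\eta_k\equiv1/L$ and satisfies*
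$$f(y_K)-f^\star\le\frac{LR^2}{(1-\varepsilon)\big(\sum_{k>n}b_k\big)^2}.$$

**Connections with earlier methods** For $b\equiv1$, Algorithm 1 is OGM without its last-step adjustment, and our potential reduces to a known one (Taylor & Bach, 2019). Running several copies of a learner to absorb delay is a standard device in online learning (Weinberger & Ordentlich, 2002; Joulani et al., 2013), and the ring is a fractional version of it. Steps 4 and 5 of Algorithm 2 are the scheme of Auslender & Teboulle (2006), used with old iterates as in AM2-SGD. The lower bound builds on resisting oracles (Nemirovsky & Yudin, 1983) and smoothed maxima of affine functions (Guzmán & Nemirovski, 2015). Its new ingredient is the control of overlapping windows through the dual of (2). Luner & Grimmer (2024) and Liu (2026) sharply analyze terminal and periodic extrapolations of GD that use fresh information and have rate $\Theta(1/K)$.

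## 5 EVALUATION ON CONCRETE PLANS

Let $K=Sm$. Table 1 applies Theorem 1 as $S\to\infty$, with $m$ allowed to vary. The capacities are computed in Appendix A.6.

Table 1: Minimax errors, up to a factor $1+o(1)$.

| MOMENTUM | $\pi(k)$ | $\mathcal E(\pi)\cdot K^2/(LR^2)$ |
|---|---|---|
| Fresh | $k-1$ | $1$ |
| Refreshed every $m$ iterations | $m\lfloor(k-1)/m\rfloor$ | $m$ |
| Always $m$ iterations stale | $\max\{k-m,0\}$ | $m$ |
| Refreshed every $m$, with latency $D\le m$ | $\max\{m\lfloor(k-1-D)/m\rfloor,0\}$ | $m^2/(m-D/2)$ |

For the second plan, the guarantee of AM1-SGD, which uses the step $2/(3L)$, has coefficient $3m$. Algorithm 1 attains the optimal coefficient $m$ even under the more restrictive third plan. The last row gives the price of overlapping the momentum computation with the gradient steps: a latency of $D$ iterations wastes $D/2$ gradient steps per period. By Proposition 1 with $n=\lceil\sqrt{mK}\rceil$, every entry remains valid when weight decay is forbidden.

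## 6 CONCLUSIONS

We determined the minimax rate of short-step gradient descent under every amortization plan, and its leading constant whenever no single delay dominates. Staleness $m$ multiplies the iteration complexity by $m$ when it affects the whole update, but only by $\sqrt m$ when it affects the momentum alone. The optimal order requires no advance knowledge of the delays. The minimax rate for irregular plans with noisy gradients remains open.

# Appendices

## A MISSING PARTS IN SECTIONS 4 AND 5

By scaling, we take $L=1$. Let $V_i=\{k:i\in W_k\}$. Since $\pi$ is nondecreasing, $V_i$ is an interval $\{i,\dots,q_i\}$. The following lemma links the upper and lower bounds.

**Lemma 1.** (a) *We have $|V_i|\le\bar\tau$, and $b$ is feasible if and only if $\sum_{k\in V_i}b_k^2\le1$ for all $i$.*

(b) *We have $B^2=\min_\mu\sum_k1/\mu(W_k)$, where $\mu$ ranges over probability vectors on $\{1,\dots,K\}$. For a minimizer $\mu$, the vector $b_k=1/(B\mu(W_k))$ is optimal in (2).*

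(c) *We have $\sqrt{\bar\tau}\le B\le2H_K$.*

### A.1 PROOF OF LEMMA 1

Part (a) follows from the inclusions $V_i\subseteq W_{q_i}$ and $W_k\subseteq V_{\pi(k)+1}$.

For (b), the objective is lower semicontinuous and is finite at the uniform vector. It therefore has a minimizer $\mu$, with finite value $Q$ and with $M_k=\mu(W_k)>0$. The derivative toward the $i$-th vertex of the simplex is $Q-\sum_{k\in V_i}M_k^{-2}$, and it must be nonnegative. Hence $b_k=1/(\sqrt QM_k)$ is feasible, and its sum is $\sqrt Q$. For any feasible $b'$, Cauchy–Schwarz gives
$$\Big(\sum_kb'_k\Big)^2\le Q\sum_kM_k(b_k')^2=Q\sum_i\mu_i\sum_{k\in V_i}(b_k')^2\le Q.$$

For (c), the vector equal to $\bar\tau^{-1/2}$ on a longest window and zero elsewhere is feasible, so $B\ge\sqrt{\bar\tau}$. Next, iterate $\pi$ from $K$ to obtain $0=k_0<\dots<k_T=K$ with $k_{s-1}=\pi(k_s)$. Put $n_s=k_s-k_{s-1}$ and $n_0=0$. The windows $W_{k_s}$ partition $\{1,\dots,K\}$, so $B\le\sum_s\sqrt{n_s}$. Monotonicity of $\pi$ gives $\tau_k\le n_s+n_{s-1}$ for $k\in W_{k_s}$. By Cauchy–Schwarz,
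$$H_K\ge\sum_{s=1}^T\frac{n_s}{\sqrt{n_s}+\sqrt{n_{s-1}}}\ge\frac{(\sum_s\sqrt{n_s})^2}{2\sum_s\sqrt{n_s}}\ge\frac B2.\qquad\square$$

### A.2 PROOF OF THEOREM 1A

Let $\Delta_k=f(x_k)-\frac12\|g_k\|^2-f^\star$. Smoothness gives $f(y_k)-f^\star\le\Delta_k$. Every 1-smooth convex function satisfies (Nesterov, 2004, Theorem 2.1.5)
$$f(x)\ge f(x_k)+\langle g_k,x-x_k\rangle+\tfrac12\|\nabla f(x)-g_k\|^2.$$
Taking $x=x^\star$, and $x=x_{k-1}$ for $k\ge2$, we obtain
$$\Delta_k\le\langle g_k,y_k-x^\star\rangle,\qquad\Delta_k-\Delta_{k-1}\le\langle g_k,y_k-y_{k-1}\rangle.\tag{3}$$

Define
$$\Phi_k=A_k\Delta_k+\frac14\int_0^1\|z_k(t)-x^\star\|^2\,dt,$$
with the first term absent for $k=0$. Step 5 changes the second term by $-a_k\langle g_k,\bar z_k-x^\star\rangle+a_k^2\|g_k\|^2/b_k^2$. Adding the inequalities (3) with weights $a_k$ and $A_{k-1}$ gives
$$\Phi_k-\Phi_{k-1}\le\langle g_k,\,A_kx_k-A_{k-1}y_{k-1}-a_k\bar z_k\rangle-\Big(A_k-\frac{a_k^2}{b_k^2}\Big)\|g_k\|^2.\tag{4}$$
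Both terms vanish by Steps 1 and 3. Thus $A_K\Delta_K\le\Phi_0\le R^2/4$. Finally,
$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{2\sqrt{A_k}}=\frac{b_k}2,$$
so $4A_K\ge(\sum_kb_k)^2$. The bound on $\mathcal E(\pi)$ follows from Lemma 1(b). $\square$

### A.3 PROOF OF THEOREM 1B

We may assume $x_0=0$, since a translation only adds $-(1-\rho_k)x_0$ to $u_k$ when $\rho_k$ is prescribed, and in any case a hard instance may be placed at $x_0=0$. We treat the output as iteration $N=K+1$, with $\pi(N)=K$, $\rho_N=0$ and $u_N=\hat x$. The extended plan has capacity $B'=B+1$ and the same $\bar\tau$. All windows below refer to it. By scaling, it suffices to treat $R=1+\delta$.

**Levels and slopes** Let $\mu$ and $b$ be given by Lemma 1(b) for the extended plan, and write $M_k=\mu(W_k)$. Set
$$t_k=\delta B'^2+\sum_{j\le k}\frac1{M_j},\qquad\ell_k=\frac1{t_k},\qquad\lambda_i=\mu_it_{q_i}^2,\qquad\Lambda_k=\sum_{i\in W_k}\lambda_i.$$
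If $i\in W_k$, then $q_i\ge k$. Hence $\Lambda_k\ge M_kt_k^2$, and
$$\Lambda_k(\ell_{k-1}-\ell_k)=\frac{\Lambda_k}{M_kt_kt_{k-1}}\ge1.\tag{5}$$
By Lemma 1(a), $t_{q_i}-t_{i-1}=B'\sum_{k\in V_i}b_k\le B'\sqrt{\bar\tau}=\delta t_0$. Therefore
$$\sum_i\lambda_i\ell_{i-1}^2=\sum_i\mu_i\Big(\frac{t_{q_i}}{t_{i-1}}\Big)^2\le(1+\delta)^2,\qquad\ell_N=\frac1{(1+\delta)B'^2}.\tag{6}$$

**The oracle** Suppose that $k-1$ answers have been given. They determine every $u_j$ with $\pi(j)<k$, *including those with $j>k$*. Choose a unit vector $e_k$ orthogonal to these vectors and to $e_1,\dots,e_{k-1}$. This is possible because $d\ge2N$.

Call an index $i$ a *piece* if $\lambda_i>0$. Define
$$h_i(x)=\ell_{i-1}-\frac{\langle e_i,x\rangle}{\sqrt{\lambda_i}},\qquad\psi_k=\max\big(\{0\}\cup\{h_i:i\le k\text{ is a piece}\}\big).$$
The Moreau envelope $f_k(x)=\min_p\{\psi_k(p)+\frac12\|p-x\|^2\}$ is convex and 1-smooth. We answer the $k$-th query with the value and gradient of $f_k$. If $p_k$ is the minimizing point for $x=x_k$, the optimality condition reads
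$$p_k=x_k-g_k=x_k+\sum_{i\le k\text{ a piece}}\frac{\theta_i}{\sqrt{\lambda_i}}\,e_i,\qquad\theta_i\ge0,\quad\sum_i\theta_i\le1,\tag{7}$$
where $\theta_i>0$ only if $h_i(p_k)=\psi_k(p_k)$. In particular, $x_k$, $y_k$ and $p_k$ lie in the span of $u_1,\dots,u_k,e_1,\dots,e_k$. They are thus orthogonal to every $e_i$ with $i>k$.

**The invariant** We prove by induction that
$$\psi_k(p_k)\ge\ell_k,\qquad h_i(y_k)\ge\ell_k\ \text{ for every piece }i\in W_k.\tag{8}$$
Let $i\in W_k$ be a piece. If $i=k$, then $h_i(y_{k-1})=\ell_{k-1}$ by orthogonality. If $i<k$, then $i\in W_{k-1}$, and $h_i(y_{k-1})\ge\ell_{k-1}$ by induction. Since $\pi(k)<i$, the vector $u_k$ is orthogonal to $e_i$. Hence
$$h_i(x_k)=\rho_kh_i(y_{k-1})+(1-\rho_k)\ell_{i-1}\ge\ell_{k-1}.$$
By (7), $\psi_k(p_k)\ge h_i(p_k)\ge\ell_{k-1}-\theta_i/\lambda_i$. Multiplying by $\lambda_i$ and summing over the pieces in $W_k$ gives
$$\Lambda_k\big(\ell_{k-1}-\psi_k(p_k)\big)\le1.$$
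With (5), this proves the first claim of (8).

If $\theta_i=0$, then $h_i(p_k)=h_i(x_k)$. Otherwise $h_i(p_k)=\psi_k(p_k)$. In both cases $h_i(p_k)\ge\ell_k$. Since $\eta_k\in[0,1]$, the point $y_k$ lies on the segment from $x_k$ to $p_k$, which proves the second claim.

**Consistency** For a piece $i>k$, we have $h_i(p_k)=\ell_{i-1}\le\ell_k\le\psi_k(p_k)$. Thus $\psi_N\ge\psi_k$ everywhere, with equality at $p_k$. It follows that $p_k$ is also the minimizing point for $f_N(x_k)$, so $f_N$ and $f_k$ have the same value and gradient at $x_k$. All answers therefore come from the single function $f=f_N$.

This function is nonnegative. It vanishes at $x^\star=\sum_i\ell_{i-1}\sqrt{\lambda_i}\,e_i$, where every $h_i$ is zero. By (6), $\|x^\star\|\le1+\delta=R$. By (8),
$$f(\hat x)-f^\star\ge\psi_N(p_N)\ge\ell_N=\frac{R^2}{(1+\delta)^3(B+1)^2}.\qquad\square$$

### A.4 PROOF OF THEOREM 2

Since $\tau_{k-1}\ge\tau_k-1$, we have $r_k/\sqrt{\tau_{k-1}}\le1/\sqrt{\tau_k}$. Hence
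$$r_kc_{k-1}\le c_k\qquad(k\ge2).\tag{9}$$

**Growth of the total weight** Define $C_0=0$ and
$$C_k=r_kC_{k-1}+(1-r_k)C_{\pi(k)}+c_k.$$
As long as the algorithm is well defined, $C_k=\sum_j\omega^k_j$. We prove by induction that
$$C_k-C_{k-1}\ge c_k/2,\qquad C_k-C_i\le(k-i)c_k\quad\text{for }\pi(k)\le i\le k.$$
Both claims are immediate if $\tau_k=1$. Otherwise, for $\pi(k)\le i<k$, the induction hypothesis and (9) give
$$r_k(C_{k-1}-C_i)\le(k-1-i)c_k,\qquad C_{\pi(k)}\le C_i.$$
These imply the second claim. Taking $i=\pi(k)$ also gives
$$(1-r_k)(C_{k-1}-C_{\pi(k)})\le\Big(\sqrt{\tau_k(\tau_k-1)}-(\tau_k-1)\Big)c_k\le\frac{c_k}2,$$
which implies the first. Consequently,
$$C_k\ge\frac12\sum_{j\le k}c_j\ge\frac1{16}\sum_{j\le k}H_j(H_j-H_{j-1})\ge\frac{H_k^2}{32}.\tag{10}$$

**The withdrawal is possible** Suppose that the earlier iterations are well defined and that $c_k>1$. Let $j\in W_k$ with $j<k$. For $j<i\le k$ we have $\pi(i)<j$, so iteration $i$ only multiplies the $j$-th weight by $r_i$. By (9),
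$$\hat\omega_j=c_j^2\prod_{i=j+1}^kr_i\le c_jc_k.$$
For every $j\in W_k$, we have $\tau_j\ge j-\pi(k)$ and $H_k/(8\sqrt{j-\pi(k)})\ge c_k>1$. Therefore $c_j\le H_k/(8\sqrt{j-\pi(k)})$, and
$$c_k^2+\sum_{j\in W_k,\,j<k}\hat\omega_j\le c_k\sum_{j\in W_k}c_j\le\frac{H_k}{8\sqrt{\tau_k}}\cdot\frac{2H_k\sqrt{\tau_k}}8=\frac{H_k^2}{32}\le C_k.$$
Before the withdrawal, $\hat\omega$ has total weight $C_k-c_k$. Its entries $j\le\pi(k)$ thus carry at least $c_k^2-c_k$, as Step 3 requires.

**The method follows the plan** If $\tau_k=1$, take $\rho_k=0$ and $u_k=x_k$. Otherwise, Steps 4 and 5 give $z_{k-1}=c_{k-1}y_{k-1}-(c_{k-1}-1)\phi_{k-1}$. Thus (1) holds with $\rho_k=r_kc_{k-1}/c_k\in[0,1]$ and with $u_k$ a linear combination of $\phi_{k-1}$, $\phi_k$ and $z_{\pi(k)}$. The weights depend only on the plan, so these vectors depend only on the first $\pi(k)$ answers.

**Convergence** Condition on the past, and let $v$ be determined by it. Since $\eta\le1$, smoothness gives
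$$\mathbb Ef(y_k)\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2+\frac{\eta\sigma^2}2.$$
Using $f(x_k)\le f(v)+\langle\nabla f(x_k),x_k-v\rangle$ and expanding $\|y_k-v\|^2$, we get
$$\mathbb Ef(y_k)\le f(v)+\frac{\|x_k-v\|^2-\mathbb E\|y_k-v\|^2}{2\eta}+\eta\sigma^2.$$
Choose $v=c_k^{-1}x^\star+(1-c_k^{-1})\phi_k$. Then $x_k-v=(\hat z-x^\star)/c_k$ and $y_k-v=(z_k-x^\star)/c_k$. Multiplying by $\eta c_k^2$ and using convexity,
$$\mathbb E\Big[\eta c_k^2(f(y_k)-f^\star)+\tfrac12\|z_k-x^\star\|^2\Big]\le\eta(c_k^2-c_k)(f(\phi_k)-f^\star)+\tfrac12\|\hat z-x^\star\|^2+\eta^2c_k^2\sigma^2.$$

Let $\Psi_k$ be the full expectation of $\eta\sum_j\omega_j^k(f(y_j)-f^\star)+\frac12\|z_k-x^\star\|^2$. Jensen's inequality for $\phi_k$ and for $\hat z$ yields
$$\Psi_k\le r_k\Psi_{k-1}+(1-r_k)\Psi_{\pi(k)}+\eta^2c_k^2\sigma^2.$$
By induction, $\Psi_k\le R^2/2+\eta^2\sigma^2\sum_{j\le k}c_j^2$. Also, $\eta C_k(\mathbb Ef(\bar y_k)-f^\star)\le\Psi_k$. Dividing by $\eta C_k$ and applying (10) proves the first bound.

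The upper bound on $\mathcal E(\pi)$ is the case $\sigma=0$, $\eta=1$. The lower bound follows from Theorem 1b, because $(1+\delta)^3\le8$ and $B+1\le2H_K+1\le3H_K$. $\square$

### A.5 PROOF OF PROPOSITION 1

Run $n$ iterations of plain GD. By (3), $\Delta_k$ is nonincreasing and $2\Delta_k\le\|y_{k-1}-x^\star\|^2-\|y_k-x^\star\|^2$. Setting $A_n=n/2$ and $z_n\equiv y_n$ therefore gives $\Phi_n\le R^2/4$.

For $k>n$, run Algorithm 1 with Steps 1 and 3 replaced by
$$a_k^2=(1-\varepsilon)b_k^2A_k,\qquad x_k=y_{k-1}+u_k,\qquad u_k=\frac{a_k}{A_k}(\bar z_k-y_{k-1}-G_k),$$
where $A_k=A_{k-1}+a_k$ and $G_k=\sum_{\max\{n,\pi(k)\}<j<k}g_j$. The vector $\bar z_k-y_n$ involves only the gradients $g_j$ with $n<j\le\pi(k)$. Moreover,
$$y_{k-1}+G_k-y_n=\sum_{n<j<k}u_j-\sum_{n<j\le\pi(k)}g_j.$$
By induction, $u_k$ depends only on the first $\pi(k)$ answers.

Put $s_k=\sqrt{A_k}\,\|g_k\|$ for $k>n$. Inequality (4) now gives
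$$\Phi_k-\Phi_{k-1}\le b_ks_k\|G_k\|-\varepsilon s_k^2.$$
Since $A_j\ge n/2$, Cauchy–Schwarz gives $\|G_k\|^2\le\varepsilon^2\sum_{j\in W_k,\,j>n}s_j^2$. By Lemma 1(a),
$$\sum_{k>n}b_k^2\|G_k\|^2\le\varepsilon^2\sum_{j>n}s_j^2\sum_{k\in V_j}b_k^2\le\varepsilon^2\sum_{j>n}s_j^2.$$
Hence $\sum_{k>n}b_ks_k\|G_k\|\le\varepsilon\sum_{k>n}s_k^2$, and $\Phi_K\le\Phi_n\le R^2/4$. As in Appendix A.2, $2\sqrt{A_K}\ge\sqrt{1-\varepsilon}\sum_{k>n}b_k$, which proves the claim. $\square$

### A.6 THE CAPACITIES IN TABLE 1

For the second and third plans, $b_k\equiv m^{-1/2}$ is feasible, and the windows $W_m,W_{2m},\dots,W_K$ partition the iterations. Hence $B=S\sqrt m$. The first plan is the case $m=1$.

For the last plan, every window is contained in one of the intervals
$$V_{sm+1}=\{sm+1,\dots,\min\{(s+1)m+D,\,K\}\},\qquad0\le s<S.$$
Let $\nu=m-D/2$. Take $b_k=1/(2\sqrt\nu)$ on the first $D$ iterations of each period, and $b_k=1/\sqrt\nu$ on the others. Each interval has squared sum at most $2D/(4\nu)+(m-D)/\nu=1$, so $B\ge S\sqrt\nu$. Conversely, Lemma 1(b) with $\mu$ uniform on the indices $sm+1$ gives
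$$B^2\le S\big(K-(S-1)D/2\big)=S^2\nu+SD/2.$$
Thus $B^2=(1+O(1/S))\,S^2\nu$. In all four cases $\bar\tau/B^2=O(S^{-2})$, so Theorem 1 gives the entries of Table 1. $\square$
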